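# Expansion for Co-Training: Linear Separators Are the Bottleneck at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative co-training makes progress when the confident sets in its two views expand. Balcan, Blum and Yang formulated this requirement in two ways: for all pairs of sets, and for the pairs in a given hypothesis class. We ask whether some simple class already contains the worst sets, and in particular the worst *small* sets, where co-training has to begin.

We show that when the features are independent of one another, with arbitrary dependence between the views inside each feature, linear separators form such a class. For every pair of sets of mass $p$, some pair of linear separators of mass at most $(1+\delta)p$ expands at most $O(1/\delta^2)$ times as much. The constant does not depend on $p$, on the number of features, or on their distributions. For identically distributed features, the proof gives a formula for the expansion at every scale in terms of a single feature. The same formula determines, up to universal constants, the least error with which two parties can agree on $k$ random bits from any finite correlated source without communicating.

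## 1 Introduction

In co-training [8], each example comes with two views, and a learner on each view uses its confident predictions to label data for the other. Balcan, Blum and Yang [5] identified the property of the data that drives this process. Whatever the two confident sets are, there should be a fair number of examples on which exactly one learner is confident. They called this *expansion*, and proved it sufficient for co-training with learners that need only positive data. Related assumptions now underlie analyses of self-training [23] and weak-to-strong generalization [19].

The definition in [5] comes in two strengths. One quantifies over all pairs of sets, and the other only over pairs from the learners' hypothesis classes. The second is easier to reason about, but has to be established again whenever the learners change. It is therefore natural to ask whether there is one simple class whose expansion certifies that of every other. We would like such a class to work at each scale separately. Co-training starts from very small confident sets, and in high dimensions these may expand much faster than large ones.

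The main contribution of this paper is to show that for independent features, linear separators are such a class. Write $\mu$ for the mass of a pair of sets and $\phi$ for its expansion rate. For every pair $S$ and every $\delta\in(0,1]$, we find a pair $T$ of linear separators with

$$0<\mu(T)\le(1+\delta)\,\mu(S),\qquad \phi(T)\le C\,\phi(S)/\delta^2,$$

where $C$ is a universal constant, which we have not tried to optimize. Statements of this kind are known for particular distributions, most famously for correlated Gaussians [11]. The standard tools for *arbitrary* products are maximal correlation [24] and hypercontractivity [1], and these can underestimate an expansion rate $\phi$ as $\phi^2$ (see Section 2.2.2).

Our analysis also applies to non-interactive correlation distillation [24, 25, 10]. Here two parties each see one view of many independent samples, and try to output the same $k$ uniform bits. For one bit, Witsenhausen [24] determined the optimal error up to a quadratic gap. Later work [14, 13] showed that the optimum can be approximated additively, by bounding the number of samples that must be searched over. For many bits, hypercontractivity gives the exponent of the agreement probability for the binary symmetric source [10], and nearly does so for large symmetric alphabets [12]. We determine the optimal error within a universal *factor*, for every finite source and every $k$.

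Section 2 gives definitions, earlier work and two examples. Section 3 proves the main result. Section 4 derives the one-feature formula, and Appendix A evaluates it on an example.

## 2 Notations, Definitions, and Assumptions

An example is a pair $\langle x,y\rangle\in X_1\times X_2$. Only the distribution of the positive examples enters the definition of expansion, so we simply call this distribution $D$. Probabilities and expectations are under $D$ unless we indicate otherwise. Logarithms are base 2.

### 2.1 Assumption about the features

We write $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_n)$, and call $(x_j,y_j)$ the $j$th *feature*. We assume that the features are independent, so that $D=D_1\times\dots\times D_n$, and that each takes finitely many values.¹ The $D_j$ are otherwise arbitrary. In particular, $y_j$ may be almost determined by $x_j$, so the two views can be very far from independent.

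A *linear separator* on the first view is a set of the form $\{x:\sum_j w_j(x_j)>\theta\}$ for real-valued functions $w_j$, and similarly on the second view. This is a halfspace in the indicator encoding of the feature values, which is the form taken by a naive Bayes classifier. For Boolean features it is an ordinary halfspace. A *linear pair* consists of one linear separator on each view.

### 2.2 Expansion at a given scale

Let $S=(S_1,S_2)$ with $S_i\subseteq X_i$, and let $\mathbf S_1,\mathbf S_2$ be the events $x\in S_1$ and $y\in S_2$.

**Definition 1 ([5])** *$D$ is $\epsilon$-**expanding** if every pair $S$ satisfies*
$$\Pr(\mathbf S_1\oplus\mathbf S_2)\ge\epsilon\min\left[\Pr(\mathbf S_1\wedge\mathbf S_2),\Pr(\overline{\mathbf S_1}\wedge\overline{\mathbf S_2})\right].$$
*It is $\epsilon$-**expanding with respect to linear separators** if every linear pair does.*

**Definition 2** *The **mass** and the **expansion rate** of $S$ are*
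$$\mu(S)=\frac{\Pr(\mathbf S_1)+\Pr(\mathbf S_2)}2,\qquad \phi(S)=\frac{\Pr(\mathbf S_1\oplus\mathbf S_2)}{2\mu(S)}\in[0,1].$$
*Let $\psi(p)$ be the least value of $\phi(S)$ over pairs with $0<\mu(S)\le p$, and let $\psi_{lin}(p)$ be the least value over linear pairs of such mass. A minimum over no pairs is taken to be 1.*

Observe that

$$\Pr(\mathbf S_1\wedge\mathbf S_2)=(1-\phi(S))\mu(S),\qquad \Pr(\mathbf S_1\vee\mathbf S_2)=(1+\phi(S))\mu(S).\tag{1}$$

So when $\mu(S)\le1/2$, the inequality in Definition 1 says exactly that $\phi(S)\ge\epsilon/(2+\epsilon)$. That inequality is unchanged by complementing both sets.

The function $\psi$ governs the speed of co-training. In one round of the algorithm of [5], both learners are trained on $D$ conditioned on $\mathbf S_1\vee\mathbf S_2$. If the current mass is $p$ and both learners reach error $\psi(p)/4$, then by (1) the new mass is at least $(1+\psi(p)/2)\,p$.

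#### 2.2.1 Connections to isoperimetry in product spaces

If we view $D$ as a weighted bipartite graph, then $\phi$ is conductance and $\psi$ is the small-set expansion profile. Our assumption says that the graph is a *tensor* product, in which every coordinate moves at once. Isoperimetry is well understood for Cartesian products, where one coordinate moves at a time [22, 16], and for many product measures under Euclidean surface area [9, 7]. Costs add over coordinates in the first setting, and their squares add in the second. A tensor product can show both behaviors at once, and our proof has to account for both. The form of our result, that halfspaces are optimal up to a universal constant, is modeled on the conjecture of Kannan, Lovász and Simonovits for convex bodies [17].

We borrow several ideas:

- Taking level sets of a product function is the method of Alon and Klartag [2], related to constructions in [21, 6].
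- Revealing coordinates one at a time under a conditioned measure is familiar from parallel repetition [20].
- Our measure of spread is the $\ell_1/\ell_2$ sparsity used in [3].
- Cutting a function into dyadic ranges is standard for Sobolev inequalities [4].
- The interplay of sums and sums of squares in the variation distance between products is studied in [18].

#### 2.2.2 Examples

The first example shows that we cannot drop independence. The second shows that we cannot replace linear separators by conjunctions.

**Example 1:** Let $x,y$ be uniform on $\{0,1\}^n$, conditioned on having the same parity. Any $n-1$ features are independent, and the pair of even-parity sets has $\phi=0$. However, a linear separator is monotone or anti-monotone in each variable. Its top Fourier coefficient is therefore no larger in absolute value than any of its $n$ degree-one coefficients. By Parseval, the square of the top coefficient is at most $1/n$ times the probability of the set. So a linear pair $T$ has $\Pr(\mathbf T_1\wedge\mathbf T_2)\le\mu(T)^2+\mu(T)/n$, which gives $\psi_{lin}(1/2)\ge1/2-1/n$.

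**Example 2:** Let each $x_j$ be uniform on $\mathbb Z_m$, and let $y_j$ equal $x_j$ or $x_j+1$ with equal probability. The graph of one feature is a cycle of length $2m$. Theorems 2 and 3 below show that with enough features, both $\psi(2^{-k})$ and $\psi_{lin}(2^{-k})$ are $\Theta(\min\{1,\sqrt k/m\})$. The upper bound is the phenomenon found in [21, 2]. The maximal correlation is $\cos(\pi/m)$, so the hypercontractive argument of [10] yields a lower bound of only $O(k/m^2)$.

Conjunctions, meaning product sets, expand much more. Suppose a pair of conjunctions allows $s$ and $s'$ values in the two views of feature $j$, where $1\le s\le s'$. Say these values span $e$ edges of the cycle, and put $R_j=e^2/(4ss')$. Since $e\le2s$, we have $R_j\le s/s'$. Unless $s=m$, we also have $e\le2s'-1$, and so $R_j\le1-1/(2s')$. In either case,
$$\ln\frac{m^2}{ss'}=2\ln\frac m{s'}+\ln\frac{s'}s\le(4m+1)\ln\frac1{R_j}.$$
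Multiplying over features and using (1), we get $1-\phi(S)\le\prod_j\sqrt{R_j}\le\mu(S)^{1/(4m+1)}$. Thus at mass $2^{-m}$ or less, all conjunctions have $\phi>1/8$, while some linear pairs have $\phi=O(1/\sqrt m)$.

## 3 The Main Result

The plan is to replace an arbitrary pair $S$ by a pair of product functions, and then take level sets. A *weighting* of feature $j$ is a pair of nonnegative functions $f(x_j),g(y_j)$ with $\mathbb Ef=1$. For $t>0$, its *spread* and its *cost* are

$$\mathrm{sp}(f)=(\mathbb E\sqrt f)^2,\qquad \Delta_t(f,g)=\mathbb E\,H_t(f,g),\qquad\text{where}\quad H_t(a,b)=\min\left\{|a-b|,\ \frac{(\sqrt a-\sqrt b)^2}t\right\}.$$

The spread lies in $(0,1]$, and for the normalized indicator of a set it is the probability of that set. The cost charges linearly for relative differences above $t$ and quadratically for those below $t$. Note that $H_t$ is homogeneous of degree one and nonincreasing in $t$.

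We need four lemmas. The first turns weightings into linear separators, and the other three produce the weightings. Throughout, $\delta\in(0,1]$.

**Lemma 1** *Suppose the features have weightings $(f_j,g_j)$ with $\prod_j\mathrm{sp}(f_j)\le p$ and $\sum_j\Delta_t(f_j,g_j)\le t$. Then there is a linear pair $T$ with $0<\mu(T)\le(1+\delta)p$ and $\phi(T)\le104\,t/\delta$.*

**Proof:** Let $\bar g_j=g_j/\mathbb Eg_j$, or $\bar g_j=1$ if $\mathbb Eg_j=0$. Put $F(x)=\prod_jf_j(x_j)$ and $G(y)=\prod_j\bar g_j(y_j)$. Both have mean 1. We first show that

$$\mathbb E|F-G|\le26t.\tag{2}$$

We may assume $t\le1/5$. Fix a feature and drop its index. On the event $|g-f|\le tf$, write $g=f(1+h)$ with $|h|\le t$. Elsewhere put $h=0$.

On this event $(\sqrt f+\sqrt g)^2\le5f$, and so $H_t(f,g)\ge fh^2/(5t)$. Off the event, $(\sqrt f+\sqrt g)^2\le4f+2|f-g|\le5|f-g|/t$, and so $H_t(f,g)\ge|f-g|/5$. Writing $\Delta=\Delta_t(f,g)$, we obtain
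$$\mathbb E[fh^2]\le5t\Delta,\qquad \mathbb E|g-f(1+h)|\le5\Delta.$$

Let $\hat h=\mathbb E[fh]$, so that $1+\hat h\ge1/2$, and define the probability density $g'=f(1+h)/(1+\hat h)$. Then
$$\mathbb E|\bar g-g'|\le\frac{2\,\mathbb E|g-f(1+h)|}{1+\hat h}\le20\Delta.$$
Also $g'=f(1+\xi)$, where $\xi=(h-\hat h)/(1+\hat h)$ satisfies $\mathbb E[f\xi]=0$ and $\mathbb E[f\xi^2]\le20t\Delta$.

Now let $G'=\prod_jg_j'$. Changing one factor at a time gives $\mathbb E|G-G'|\le20t$. By Cauchy–Schwarz and independence,
$$(\mathbb E|F-G'|)^2\le\prod_j\left(1+\mathbb E[f_j\xi_j^2]\right)-1\le e^{20t^2}-1\le36t^2.$$
This proves (2).

For $r\ge\Lambda:=1/((1+\delta)p)$, let $T_r=(\{F>r\},\{G>r\})$. Taking logarithms, with a sufficiently negative weight in place of $\log0$, we see that $T_r$ is a linear pair. By Markov's inequality, $\mu(T_r)\le(1+\delta)p$. Since $\min\{F,\Lambda\}\le\sqrt{\Lambda F}$ and $\mathbb E\sqrt F\le\sqrt p$,
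$$\int_\Lambda^\infty2\mu(T_r)\,dr\ \ge\ 1-\mathbb E\min\{F,\Lambda\}\ \ge\ 1-(1+\delta)^{-1/2}\ \ge\ \delta/4.$$
On the other hand, the probability that exactly one of $F,G$ exceeds $r$ integrates to at most $\mathbb E|F-G|\le26t$. Hence some $T_r$ of positive mass has $\phi(T_r)\le104t/\delta$. ∎

For the other direction, fix a pair $S$ with $\Pr(\mathbf S_1)>0$. Put $\sigma=\Pr(\mathbf S_1\oplus\mathbf S_2)/\Pr(\mathbf S_1)$, and fix $t\in(0,1]$. Reveal the features in order, and let $a_j$ and $b_j$ be the conditional probabilities of $\mathbf S_1$ and $\mathbf S_2$ given the first $j$ features. These are martingales under $D$. By independence, $a_j$ depends only on $x_1,\dots,x_j$ and $b_j$ only on $y_1,\dots,y_j$. So, given the first $j-1$ features,
$$f_j=a_j/a_{j-1},\qquad g_j=b_j/b_{j-1}$$
is a weighting of feature $j$, and $g_j$ also has mean 1. (A ratio with denominator zero is taken to be 1.)

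Let $P$ be $D$ conditioned on $\mathbf S_1$. On the first $j$ features, $P$ has density $a_j/a_0$ with respect to $D$. Thus under $P$, feature $j$ has conditional law $f_jD_j$ given the earlier ones, and $\prod_jf_j(x_j)=1/a_0$. Call a time $j\in\{0,\dots,n-1\}$ *balanced* if $a_j>0$ and $|a_j-b_j|\le ta_j/2$.

**Lemma 2** *Under $P$, the probability that some time is not balanced is at most $2\sigma/t$, and*
$$\mathbb E_P\sum_{j:\ j-1\text{ balanced}}\Delta_t(f_j,g_j)\le8\sigma.$$

**Proof:** Let $J$ be the first time that is not balanced, if there is one. Then $a_J\le(2/t)|a_J-b_J|$. Since $|a_j-b_j|$ is a submartingale under $D$,
$$P(J\text{ exists})=\frac{\mathbb E[a_J;\,J\text{ exists}]}{a_0}\le\frac{2\,\mathbb E|a_n-b_n|}{ta_0}=\frac{2\sigma}t.$$

For the second claim we use a homogeneous form of Huber's loss as a potential:
$$B(a,b)=\max_{|z|\le1}\left[z(a-b)-tz^2a/2\right],\qquad a,b\ge0.$$
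This function is convex, and $0\le B(a,b)\le|a-b|$. Taking $|z|=\min\{1,|a-b|/(ta)\}$, or $|z|=1$ when $a=0$, shows that $B\ge H_t/2$.

Suppose time $j-1$ is balanced. Condition on the first $j-1$ features, and write $a,b,f,g$ for $a_{j-1},b_{j-1},f_j,g_j$. The maximum in $B(a,b)$ is attained at $z_0=(a-b)/(ta)\in[-\frac12,\frac12]$. Let $z$ attain the maximum in $B(f,g)$ pointwise, so that $z(f-g)\ge0$. We try $z_0+z/2$ in the definition of $B(af,bg)$. Using $\mathbb Ef=\mathbb Eg=1$, and then $b\ge a/2$, we get
$$\mathbb EB(af,bg)-B(a,b)\ \ge\ \mathbb E\left[\frac b2z(f-g)-\frac a8tz^2f\right]\ \ge\ \frac a4\,\mathbb EB(f,g)\ \ge\ \frac a8\,\Delta_t(f,g).$$
At all other times, the expected increment of $B(a_j,b_j)$ is nonnegative by convexity. The total expected increase is at most $\mathbb E|a_n-b_n|=\sigma a_0$. Summing over $j$ and dividing by $a_0$ proves the claim. ∎

So the weightings met along a typical example are cheap. It does not follow that their spread is small, since the example may have reached $S_1$ through a few unusually large values of $f_j$. To record such luck, we restrict each weighting to a window around the value that occurred, and square it there.

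For an integer $s$, let
$$\omega_s(a)=\cos\left(\tfrac\pi2(\log a-s)\right)\ \text{ for }2^{s-1}\le a\le2^{s+1},\qquad\omega_s(a)=0\ \text{ otherwise}.$$
Then $\sum_s\omega_s(a)^2=1$ for all $a>0$. Put $u_s(a)=a\,\omega_s(a)$. For a weighting $(f,g)$ and any $s$ with $Z_s:=\mathbb E[u_s(f)^2]>0$, define a new weighting by
$$f^{(s)}=u_s(f)^2/Z_s,\qquad g^{(s)}=u_s(g)^2/Z_s.$$

**Lemma 3** *Let $(f,g)$ be a weighting of feature $j$. Draw the feature from $fD_j$, and then draw $s$ with probability $\omega_s(f(x_j))^2$. In this experiment, $f(x_j)\,\mathrm{sp}(f^{(s)})$ has expectation at most 1, and $\Delta_t(f^{(s)},g^{(s)})$ has expectation at most $576\,\Delta_t(f,g)$.*

**Proof:** The probability of drawing $s$ is $q_s=\mathbb E[f\omega_s(f)^2]$. By Cauchy–Schwarz and $\mathbb Ef=1$, the first expectation is
$$\sum_sZ_s\,\mathrm{sp}(f^{(s)})=\sum_s\left(\mathbb E[f\omega_s(f)]\right)^2\le\sum_sq_s=1.$$

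For the second, note that $u_s$ is 3-Lipschitz, is bounded by $2^{s+1}$, and vanishes beyond $2^{s+1}$. Differentiating $u_s(a)^2$ with respect to $a$, and $u_s(a)$ with respect to $\sqrt a$, gives
$$|u_s(a)^2-u_s(b)^2|\le12\cdot2^s|a-b|,\qquad(u_s(a)-u_s(b))^2\le72\cdot2^s(\sqrt a-\sqrt b)^2.$$
Therefore $H_t(u_s(a)^2,u_s(b)^2)\le72\cdot2^sH_t(a,b)$. For given $a$ and $b$, the left side is nonzero for at most four values of $s$. Since $Z_s\ge2^{s-1}q_s$, the second expectation is
$$\sum_s\frac{q_s}{Z_s}\,\mathbb EH_t(u_s(f)^2,u_s(g)^2)\le4\cdot2\cdot72\cdot\Delta_t(f,g).\qquad∎$$

**Lemma 4** *If $0<t\le1$ and $t\ge10^4\sigma/\delta$, then the features have weightings whose spreads have product at most $(1+\delta)\Pr(\mathbf S_1)$ and whose costs $\Delta_t$ have sum at most $t$.*

**Proof:** Draw an example from $P$ one feature at a time. After feature $j$, draw $s_j$ as in Lemma 3, applied to $(f_j,g_j)$. Each outcome of this experiment specifies one weighting $(f_j^{(s_j)},g_j^{(s_j)})$ for every feature. We show that some outcome works.

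Applying the first part of Lemma 3 conditionally at each step, we see that $\prod_jf_j(x_j)\,\mathrm{sp}(f_j^{(s_j)})$ has expectation at most 1. But $\prod_jf_j(x_j)=1/a_0$. So the product of the spreads exceeds $(1+\delta)a_0$ with probability at most $1/(1+\delta)\le1-\delta/2$.

By Lemma 2 and the second part of Lemma 3, the new costs, summed over those $j$ for which $j-1$ is balanced, have expectation at most $4608\sigma$. All times are balanced except with probability $2\sigma/t$. So the total cost exceeds $t$ with probability at most $4610\sigma/t<\delta/2$. The two failure probabilities sum to less than 1. ∎

**Theorem 1** *There is a universal constant $C$ with the following property. If the features are independent, then for every pair $S$ of positive mass and every $\delta\in(0,1]$, there is a linear pair $T$ with*
$$0<\mu(T)\le(1+\delta)\mu(S),\qquad\phi(T)\le C\phi(S)/\delta^2.$$
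*In particular, $\psi_{lin}(2p)/C\le\psi(p)\le\psi_{lin}(p)$ for all $p$. One may take $C=4\cdot10^7$.*

**Proof:** Write $\phi=\phi(S)$. If $C\phi/\delta^2\ge1$, let $T$ consist of one point of positive probability from $S_1$ or $S_2$, and the empty set on the other view. This is a linear pair, and it meets both requirements.

Otherwise $\phi<1/2$. Exchanging the views if necessary, assume $\Pr(\mathbf S_1)\le\mu(S)$. By (1), $\Pr(\mathbf S_1)\ge\mu(S)/2$, and so $\sigma\le4\phi$. If $\phi>0$, apply Lemma 4 and then Lemma 1, both with $\delta/3$ in place of $\delta$ and with $t=1.2\cdot10^5\phi/\delta<1$. The resulting linear pair has mass at most $(1+\delta/3)^2\mu(S)\le(1+\delta)\mu(S)$ and expansion rate at most $312t/\delta\le C\phi/\delta^2$.

If $\phi=0$, the same argument works for every $t\in(0,1]$. Since there are finitely many pairs, one of those obtained has expansion rate zero. ∎

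At the largest scale, this says that the two forms of Definition 1 agree.

**Corollary 1** *Let $0<\epsilon\le1$. If the features are independent and $D$ is $\epsilon$-expanding with respect to linear separators, then $D$ is $\epsilon/(18C)$-expanding.*

**Proof:** It is enough to consider $S$ with $0<\mu(S)\le1/2$. Theorem 1 with $\delta=1/2$ gives a linear pair $T$ with $\mu(T)\le3/4$ and $\phi(T)\le4C\phi(S)$. By assumption,
$$\Pr(\mathbf T_1\oplus\mathbf T_2)\ge\frac{2\epsilon}{2+\epsilon}\min\{\mu(T),1-\mu(T)\},$$
so $\phi(T)\ge\epsilon/9$. Hence $\phi(S)\ge\epsilon/(36C)$. Finally, $\Pr(\mathbf S_1\oplus\mathbf S_2)\ge2\phi(S)\Pr(\mathbf S_1\wedge\mathbf S_2)$. ∎

## 4 Identically Distributed Features and Common Randomness

Lemmas 1 and 4 reduce a search over pairs of sets to a choice of one weighting per feature. We now suppose that all features have the same law $D_0$, and show that a single weighting is then enough.

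### 4.1 A one-feature formula

Let $\psi^\infty$ and $\psi^\infty_{lin}$ be the infima of $\psi$ and $\psi_{lin}$ over the number of features. For a weighting of $D_0$, put $\ell(f)=\log(1/\mathrm{sp}(f))$. For an integer $k\ge1$, define
$$\tau_k=\inf\left\{t\in(0,1]:\ \Delta_t(f,g)<t\min\{1,\ell(f)/k\}\ \text{ for some weighting }(f,g)\text{ of }D_0\right\},$$
with $\tau_k=1$ if there is no such $t$.

In a *$k$-bit protocol*, two parties see the two views of finitely many independent samples from $D_0$. They may use private randomness but may not communicate. Each must output a uniformly distributed string in $\{0,1\}^k$. Let $\mathrm{err}_k$ be the infimum, over all such protocols, of the probability that the outputs differ.

We will use one observation twice. If the two views of a feature are independent and $t\le1$, then

$$\Delta_t(f,g)\ge\mathbb E(\sqrt f-\sqrt g)^2\ge\mathrm{Var}(\sqrt f)=1-2^{-\ell(f)}\ge\tfrac12\min\{1,\ell(f)\}.\tag{3}$$

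**Theorem 2** *For every $D_0$ and every $k\ge1$, the four quantities $\mathrm{err}_k$, $\psi^\infty(2^{-k})$, $\psi^\infty_{lin}(2^{-k})$ and $\tau_k$ are within universal constant factors of one another.*

**Proof:** Clearly $\psi^\infty\le\psi^\infty_{lin}$. We close the cycle with three more inequalities.

*First, $\psi^\infty_{lin}(2^{-k})\le312\tau_k$.* We may assume $\tau_k<1$. Take $t$ and $(f,g)$ as in the definition of $\tau_k$, and use this weighting on $n=\lceil(k+1)/\ell(f)\rceil$ features. The product of the spreads is at most $2^{-k-1}$. Since $n\min\{1,\ell(f)/k\}\le3$, we have $n\Delta_{3t}(f,g)\le3t$. Now apply Lemma 1 with $\delta=1$ and with $3t$ in place of $t$.

*Second, $\mathrm{err}_k\le4\psi^\infty(2^{-k})$.* We use correlated sampling, as in [15]. Let $0<\mu(S)\le2^{-k}$, and write $a=\Pr(\mathbf S_1)$, $b=\Pr(\mathbf S_2)$ and $c=\Pr(\mathbf S_1\wedge\mathbf S_2)$. We may assume $a\le b$. We may also assume $a>0$, since otherwise $\phi(S)=1$.

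The parties group their samples into a sequence of examples. The first party marks an example if $x\in S_1$. The second marks it with probability $a/b$ if $y\in S_2$. Each finds the index of its first mark. Both indices are geometric with parameter $a\le2^{-k}$, and they differ with probability
$$\frac{2a-2ac/b}{2a-ac/b}\le2\left(1-\frac cb\right)\le4\phi(S).$$

It remains to map indices to uniform strings. Give each string capacity $2^{-k}$, and assign the indices in order, each to a string of largest remaining capacity. Before index $i$, the total remaining capacity is $(1-a)^{i-1}$, so its probability $a(1-a)^{i-1}$ fits. In the limit every string is filled exactly. To use finitely many samples, a party that has no mark after $N$ examples draws the rest of its index privately. The added error tends to zero as $N$ grows.

*Third, $\tau_k\le2.4\cdot10^5\,\mathrm{err}_k$.* Take a protocol with error at most $\eta>0$. Treat the private randomness as one more feature, with independent views. This feature can be taken to be finite, since each party need only choose a lookup table.

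For each string $z$, consider the pair of sets on which the two parties output $z$. The probabilities $\Pr(\mathbf S_1\oplus\mathbf S_2)$ of these pairs sum to at most $2\eta$, so one of the pairs has $\sigma\le2\eta$.

Let $t=6\cdot10^4\eta$. If $t>1/4$, then $\tau_k\le4t$ trivially. Otherwise, Lemma 4 with $\delta=1/3$ gives weightings $(f_j,g_j)$ with total cost at most $t$ and with $\sum_j\ell(f_j)\ge k-\log(4/3)>k/2$. Then $\sum_j\min\{1,\ell(f_j)/k\}>1/2$, so some $j$ satisfies
$$\Delta_{2t}(f_j,g_j)\le\Delta_t(f_j,g_j)<2t\min\{1,\ell(f_j)/k\}.$$
By (3), this $j$ is not the private randomness. It is therefore a copy of $D_0$, and $\tau_k\le2t$. ∎

### 4.2 Small perturbations together with re-randomization

The first example in [5] obtains one view from the other by re-randomizing a coordinate. We can combine noise of that kind with Example 2. Let $m\ge2$ and $0\le\alpha\le1/2$, and let $x_j$ be uniform on $\mathbb Z_m$. With probability $\alpha$, draw $y_j$ uniformly and independently. Otherwise, let $y_j$ equal $x_j$ or $x_j+1$ with equal probability. Appendix A shows that all four quantities in Theorem 2 are $\Theta(\min\{1,Q\})$, where

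$$Q=\min_{w\in\{1,\dots,\lfloor m/2\rfloor\}}\left(\alpha N_w+\frac{\sqrt{N_w}}w\right),\qquad N_w=\max\left\{1,\frac k{\log(m/w)}\right\}.\tag{4}$$

The bottleneck confines about $N_w$ features to windows of width $w$. Re-randomization contributes in proportion to the number of these features, and the small perturbations in proportion to its square root.

When $\alpha=0$ we get $Q=\Theta(\sqrt k/m)$. By the remark after (1), co-training with sufficiently accurate learners then grows any seed of mass $2^{-k}$ to mass $1/2$ in $O(k+m\sqrt k)$ rounds. Using only the constant of Definition 1 would give $O(mk)$ rounds.

## 5 Conclusions

Expansion is a condition on all pairs of sets, and in general a simple class can miss the pairs that violate it. We have shown that for independent features, linear separators miss at most a constant factor, at any scale. Consequently, the expansion profile of a long product of identical features, and the error of extracting common randomness from it, can be read off from one feature.

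Two questions remain. Theorem 1 bounds the mass of $T$ only from above, and we do not know whether it can also be kept close to $\mu(S)$ from below. It would also be interesting to know which forms of dependence, between independence and Example 1, admit a similarly simple class of worst sets.

## Footnotes

¹ No constant depends on the number of values. For general features, any measurable pair can be approximated by one that depends on a finite partition of each coordinate. Theorem 1 therefore carries over, with $18C$ in place of $C$, whenever $\phi(S)>0$.

## A Evaluating the formula

**Theorem 3** *For the feature distribution of Section 4.2, $\tau_k=\Theta(\min\{1,Q\})$, with $Q$ as in (4) and with universal implied constants.*

**Proof:** Note that $1\le N_w\le k$ for every allowed $w$.

*Upper bound.* Let $w$ attain the minimum in (4). Put $u(x)=\max\{0,1-2d(x,0)/w\}$, where $d$ is cyclic distance, and let $f=g=u^2/\mathbb E[u^2]$. The support of $u$ has at most $w$ points, so $\mathrm{sp}(f)\le w/m$ and $\min\{1,\ell(f)/k\}\ge1/N_w$. Also $\sum_xu(x)^2\ge w/16$ and $\sum_x(u(x)-u(x+1))^2\le8/w$.

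We bound $H_t$ by its first term on re-randomized samples and by its second term on the others. This gives $\Delta_t(f,g)\le2\alpha+64/(tw^2)$, which is less than $t/N_w$ for $t=12Q$. So $\tau_k\le\min\{1,12Q\}$.

*Lower bound.* Suppose $t\le1$ and $\Delta_t(f,g)<t\min\{1,\ell/k\}$, where $\ell=\ell(f)$ is necessarily positive. We show that $t=\Omega(Q)$. Let $M=\max f\le m$. From $1=\mathbb Ef\le\sqrt M\,\mathbb E\sqrt f$ we get $\ell\le\log M$. Applying (3) to the re-randomized samples gives

$$\alpha/2<t\min\{1,\max\{1,\ell\}/k\}.\tag{5}$$

The remaining samples give each edge of the $2m$-cycle probability at least $1/(4m)$. Label the vertices of this cycle by the values of $f$ and $g$. If a path of at most $L$ edges leads from the value $M$ to a value at most $A$, where $0\le A<M$, then

$$\Delta_t(f,g)\ge\frac1{4m}\min\left\{\frac{M-A}2,\ \frac{(M-A)^2}{16MLt}\right\}.\tag{6}$$

To see this, clip all values to $[A,M]$, which cannot increase $H_t$. Divide the edges of the path according to which term attains the minimum in $H_t$. On one of the two groups, the absolute differences sum to at least $(M-A)/2$. For the first group, (6) is immediate. For the second, use $|\sqrt a-\sqrt b|\ge|a-b|/(2\sqrt M)$ and Cauchy–Schwarz.

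Suppose $M\ge4$, and let $w=\lfloor m/M\rfloor$, so that $\max\{1,\ell\}\le\log(m/w)$. Fewer than $2m/M$ points have $f>M/2$, so (6) applies with $A=M/2$ and $L=4m/M$. As $m/M\le2w$, we get
$$\frac t{N_w}>\min\left\{\frac1{32w},\ \frac1{4096w^2t}\right\}.$$
Hence $t>\sqrt{N_w}/(64w)$. Also (5) gives $t>\alpha N_w/2$. So $t=\Omega(Q)$.

Suppose instead $M<4$, so that $\ell<2$. Take $A=\min f$ and $L=m$. Then
$$(M-A)^2\ge\mathbb E(\sqrt f-1)^2\ge\mathrm{Var}(\sqrt f)=1-2^{-\ell}\ge\ell/4,$$
and so $M-A\ge\ell/16$. Now (6) gives
$$\frac tk>\min\left\{\frac1{128m},\ \frac1{1024m^2t}\right\}.$$
Hence $t>\sqrt k/(128m)$. Also (5) gives $t>\alpha k/4$. Taking $w=\lfloor m/2\rfloor$ in (4), we again have $t=\Omega(Q)$. ∎
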